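# COPRIMALITY AND THE WORST-CASE RATE OF TYLER'S ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how slowly Tyler's iteration can converge on $N$ observations in dimension $d$. The known linear rates depend on a curvature of the data. We show that this curvature can be arbitrarily small if and only if $N$ and $d$ have a common factor, and that it can degenerate in exactly $\gcd(N,d)-1$ directions. For coprime $N\ge d+2$, the worst-case time constant has exact order $Nd(1+\log b)$, where $b$ is the least positive integer with $bN\equiv\pm1$ modulo $\min\{d,N-d\}$. The upper bound holds from every initialization, and an explicit weighted path gives the leading constant of the local rate as $N/d\to\infty$. As a consequence, a fixed consensus budget guarantees a data-independent error floor for decentralized majorization–minimization precisely in the coprime case. We also obtain a quadratic bound for the coprime Paulsen problem whose constant has optimal order for $N>2d$.

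## 1 INTRODUCTION

Tyler's M-estimator recovers the shape of a heavy-tailed distribution from the directions of the observations alone (Tyler, 1987). For nonzero $x_1,\dots,x_N\in\mathbb R^d$, it is computed by iterating $\Sigma^{k+1}=\mathcal F(\Sigma^k)$, where

$$\mathcal T(\Sigma)=\frac dN\sum_{s=1}^N\frac{x_sx_s^\top}{x_s^\top\Sigma^{-1}x_s},\qquad \mathcal F(\Sigma)=\frac{\mathcal T(\Sigma)}{\det\mathcal T(\Sigma)^{1/d}}.\tag{1}$$

Anonymous (2027) proves that this iteration and a decentralized version, D-MM, converge linearly at a rate set by a curvature modulus of the data. That paper also gives a family of four vectors in the plane along which the modulus tends to zero.

We ask whether such families exist for every $N$ and $d$ and, where they do not, how slow the slowest dataset is. With five vectors in the plane there is no such family: the curvature at the estimator is always at least $1/5$.

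The reason is integrality. A direction of small curvature nearly splits the whitened observations between a subspace of some dimension $j$ and its orthogonal complement. That subspace carries total mass $jN/d$. Unless this number is an integer, some observations must straddle the split.

We turn this fact into an inequality for partial sums of eigenvalues, which compares every dataset with a single weighted path on $d$ vertices. For $N>2d$, the weakest edges of the path sit at $\pm b,\pm2b,\dots$ modulo $d$. They matter most when they fall near its middle, and this produces the factor $\log b$. Our contributions are the following.

(i) **Sharp worst-case curvature.** We determine the least possible curvature within an absolute constant for all $N,d$, and within a factor $1+O(d/N)$ for $N\ge3d$.

(ii) **The number of slow modes.** Exactly $\gcd(N,d)-1$ eigenvalues of the Hessian can approach zero.

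(iii) **Global convergence at the worst-case rate.** In the coprime case we prove a data-independent contraction from every initialization, a computable error certificate, and a Paulsen bound.

(iv) **Fixed consensus budgets.** In the coprime case the budget of D-MM can be chosen without seeing the data. Otherwise no budget bounds the error floor, even on three nodes.

## 2 RELATED WORK

**Convergence of Tyler's iteration.** Franks & Moitra (2020) and Lau & Ramachandran (2025) prove fast linear convergence with high probability for elliptical samples. For arbitrary data, Cederberg (2026) gives an $O(1/k)$ objective bound and Anonymous (2027) an instance-dependent linear rate. Lerman & Zhang (2026) study data with a subspace that attains equality in the existence condition, and Holmes (2026) describes the slowdown near such data. These subspaces require $\gcd(N,d)>1$. Dadush & Ramachandran (2024) give a strongly polynomial algorithm for frame scaling, which is different from (1). For matrix scaling, He (2026) bounds the global Sinkhorn rate by the spectral gap at the solution. Appendix D uses an operator version of the arithmetic–harmonic comparison in that paper.

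**Coprimality in frame theory.** Unit-norm tight frames of coprime size cannot split orthogonally, and they form a compact manifold (Dykema & Strawn, 2006). Positivity of the worst-case curvature follows from this by compactness, so our contribution concerns its size. Bodmann & Casazza (2010) and Casazza et al. (2012) used coprimality to prove quadratic bounds for the Paulsen problem, with constants of high polynomial degree. Theorems 6 and 7 of the latter give a local time constant of order $d^{20}N^9$ for gradient descent on the frame potential. They give the bound $O(d^{40}N^{18}\epsilon^2)$ in the notation of Corollary 4.5. The bounds of Kwok et al. (2018) and Hamilton & Moitra (2019) hold for all $N,d$ but are linear in $\epsilon$. One of our two slow families is the spectral tetris construction of Casazza et al. (2011).

## 3 PROBLEM FORMULATION

### 3.1 Tyler estimation and its curvature

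Throughout, $N>d\ge2$, $\nu=N/d$ and $g=\gcd(N,d)$.

**Assumption 1 (Admissible data).** Every subspace $V$ with $0<\dim V<d$ contains fewer than $\nu\dim V$ observations.

For admissible data, $\mathcal T$ has a unique positive definite fixed point $\Sigma^\star$ of determinant one (Tyler, 1987; Franks & Moitra, 2020). It minimizes

$$G(\Sigma)=\log\det\Sigma+\frac1\nu\sum_s\log(x_s^\top\Sigma^{-1}x_s).\tag{2}$$

Hilbert's distance $d_{\rm H}(A,B)$ is the logarithm of the condition number of $A^{-1/2}BA^{-1/2}$. The map $\mathcal T$ is order preserving and homogeneous, so it is nonexpansive in $d_{\rm H}$.

Let $u_s$ be the unit vector along $(\Sigma^\star)^{-1/2}x_s$. Then

$$\sum_su_su_s^\top=\nu I.\tag{3}$$

We call any family of unit vectors satisfying (3) a *tight frame*. By affine equivariance we may take $x_s=u_s$ and $\Sigma^\star=I$. The derivative of $\mathcal T$ at $I$ is then

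$$\Phi(U)=\frac1\nu\sum_s(u_s^\top Uu_s)\,u_su_s^\top.\tag{4}$$

This map on symmetric matrices is self-adjoint, has spectrum in $[0,1]$, and preserves order, trace and $I$. The second derivative of $G(e^{tU})$ at $t=0$ is

$$\mathcal V(U)=\langle U,U-\Phi U\rangle=\frac1\nu\sum_s\big[u_s^\top U^2u_s-(u_s^\top Uu_s)^2\big].\tag{5}$$

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\mathrm{Id}-\Phi$ on traceless matrices. The local contraction factor of (1) is $1-\mu_1$. Our object is

$$\mu(N,d)=\inf\{\mu_1:\ x_1,\dots,x_N\in\mathbb R^d\text{ admissible}\}.$$

The modulus of Anonymous (2027) is the least curvature over a Hilbert ball of radius $R$ about $\Sigma^\star$. It lies between $e^{-R}\mu_1$ and $\mu_1$ (Lemma A.3), so the two quantities degenerate together.

### 3.2 Network model and D-MM

The data are divided among $m$ nodes, some of which may hold none. Let $H_i$ be the part of the sum $\mathcal T$ held by node $i$.

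**Assumption 2 (Network).** The mixing matrix $W$ is symmetric and stochastic, and $\rho=\|W-\frac1m\mathbf 1\mathbf 1^\top\|_2<1$.

D-MM with a fixed budget of $q$ rounds starts from a common $\Sigma^0$ of determinant one and iterates

$$Y_i^k=m\sum_j(W^q)_{ij}H_j(\Sigma_j^k),\qquad\Sigma_i^{k+1}=Y_i^k/(\det Y_i^k)^{1/d}.\tag{6}$$

Its mixing error is $\delta=\max_{i,j}|m(W^q)_{ij}-1|\le m\rho^q$.

## 4 CONVERGENCE ANALYSIS

We first bound the curvature, then make the rate global, and finally allow consensus errors. Write $h(n)=1+\frac12+\dots+\frac1n$. When $g=1$, put

$$r=\min\{d,N-d\},\qquad b=\min\{n\ge1:nN\equiv\pm1 \bmod r\},\qquad L=Nd\,h(b).\tag{7}$$

### 4.1 Worst-case curvature

**Theorem 4.1 (Exact order).** *Let $g=1$. If $N\ge d+2$, then*

$$\frac1{2L}\le\mu(N,d)\le\frac{32}L.$$

*If $N=d+1$, every admissible dataset has $\mu_1=1/d$.*

To describe the leading constant, let $\{x\}$ denote the fractional part and set $\phi(x)=\{x\}(1-\{x\})$. Define

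$$w_j=\frac{\phi(j\nu)}\nu,\qquad\gamma=\min\Big\{\sum_{j=1}^{d-1}w_j(y_j-y_{j+1})^2:\ y\in\mathbb R^d,\ \sum_jy_j=0,\ \|y\|=1\Big\}.\tag{8}$$

Thus $\gamma$ is the spectral gap of a path with edge weights $w_j$. For fixed $d$, the number $N\gamma$ depends only on $N\bmod d$.

**Theorem 4.2 (Leading constant).** *Let $g=1$. Then $\mu(N,d)\ge\gamma$. If $N\ge3d$, then also*

$$\mu(N,d)\le\Big(1+\frac1{2\lfloor(\nu-1)/2\rfloor}\Big)\gamma.$$

A common factor removes $g-1$ edges of the path. The next result shows that no further degeneration is possible.

**Theorem 4.3 (Number of slow modes).** *For all $N>d$, every admissible dataset satisfies*

$$\mu_g\ge\frac1{8Nd\,h(d/g)}.$$

*If $g>1$, the infimum of $\mu_{g-1}$ over admissible datasets is zero. In particular, $\mu(N,d)=0$.*

The lower bounds are proved in Appendix B, and the slow datasets are constructed in Appendix C.

### 4.2 Global linear convergence

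Let $E(\Sigma)=e^{d_{\rm H}(\Sigma,\Sigma^\star)}-1$ and $\ell=\lfloor4L\rfloor$.

**Theorem 4.4 (Data-independent contraction).** *Let $g=1$. For all admissible data and every $\Sigma\succ0$,*

$$E(\mathcal F^\ell(\Sigma))\le\tfrac9{16}E(\Sigma),\tag{9}$$

$$1-e^{-d_{\rm H}(\Sigma,\Sigma^\star)}\le8L\,d_{\rm H}(\Sigma,\mathcal F(\Sigma)).\tag{10}$$

*For $N\ge d+2$, no integer below $L/74$ can replace $\ell$ in (9). If instead $g>1$, no integer $\ell$ makes (9) valid.*

Hence accuracy $\varepsilon$ is reached in $O\big(L(1+R_0+\log(1/\varepsilon))\big)$ iterations, where $R_0=d_{\rm H}(\Sigma^0,\Sigma^\star)$. The data enter only through $R_0$. Inequality (10) gives a stopping rule that does not require knowing $R_0$.

**Corollary 4.5 (Coprime Paulsen problem).** *Let $g=1$. Suppose that unit vectors $v_s$ satisfy $\|\frac1\nu\sum_sv_sv_s^\top-I\|_2\le\epsilon\le1/(40L)$. Then some tight frame $(u_s)$ satisfies*

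$$\frac1\nu\sum_s\|u_s-v_s\|^2\le5\,Ld\,\epsilon^2.$$

*For $N>2d$, the factor $5$ cannot be replaced by a number below $1/128$, however small $\epsilon$ is required to be.*

Both results are proved in Appendix D.

### 4.3 D-MM with a fixed consensus budget

Anonymous (2027) observes an error floor for fixed budgets. Coprimality decides whether this floor can be bounded in advance.

**Theorem 4.6 (Uniform error floor).** *Let $g=1$ and $\delta\le1/(200L)$. Under Assumptions 1–2, for every partition of the data,*

$$\max_id_{\rm H}(\Sigma_i^k,\Sigma^\star)\le(3/4)^{\lfloor k/\ell\rfloor}E(\Sigma^0)+300L\delta.$$

For $\varepsilon\le1$, the budget $q=\lceil\log(600mL/\varepsilon)/(1-\rho)\rceil$ therefore gives accuracy $\varepsilon$ at every node after $\ell\lceil4R_0+4\log(2/\varepsilon)\rceil$ iterations.

**Theorem 4.7 (Unbounded error floor).** *Let $g>1$, and let the network be the three-node path with $W_{12}=W_{23}=1/4$. For every $q\ge2$ and $M>0$, there are admissible data and a partition such that, from every initialization,*

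$$\limsup_{k\to\infty}\max_id_{\rm H}(\Sigma_i^k,\Sigma^\star)\ge M.$$

The proofs are in Appendix E.

## 5 EXAMPLES

**Consecutive sample sizes.** For odd $d\ge3$, three consecutive values of $N$ behave differently.

| $N$ | $b$ | order of $\mu(N,d)$ |
|---|---|---|
| $3d$ | undefined | $0$ |
| $3d+1$ | $1$ | $1/d^2$ |
| $3d+2$ | $(d-1)/2$ | $1/(d^2\log d)$ |

**Exact constants.** If $N\equiv\pm1\pmod d$, then $w_j=j(d-j)/(Nd)$. The vector $y_j=j-(d+1)/2$ is an eigenvector of the path Laplacian with one sign change, which gives $\gamma=2/(Nd)$.

For $d=5$ and $N\equiv\pm2$, the weights are $(6,4,4,6)/(5N)$ and $\gamma=(8-2\sqrt{10})/(5N)$. Thus $N\mu(N,5)$ tends to $0.4$ along $N\equiv\pm1$ and to about $0.335$ along $N\equiv\pm2$.

**Rolling windows.** The portfolio experiment of Anonymous (2027) has $d=30$ and $N=120$. At this size, 29 modes can be arbitrarily slow. With $N=119$ or $N=121$, every admissible window has $\mu_1\ge1/1815$. These are worst-case statements and do not imply that the windows in that experiment are slow.

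## 6 CONCLUSION

Tyler's iteration has a data-independent linear rate exactly when $N$ and $d$ are coprime. For $N\ge d+2$, its worst-case time constant is then of order $Nd(1+\log b)$. The same condition decides whether a fixed consensus budget suffices for all datasets. We have not determined the exact value of $\mu(N,d)$ for general coprime pairs, or the sharp order of the least $\mu_g$ when $g>1$.

## REPRODUCIBILITY STATEMENT

All proofs are given in Appendices A–E. No numerical experiments were run, and the values in Section 5 are computed from the theorems.

## A TIGHT FRAMES

We write $\operatorname{osc}$ for the largest minus the smallest entry of a vector, or eigenvalue of a symmetric matrix.

**Lemma A.1.** *If $g=1$, every tight frame is admissible. For any $g$, every tight frame is a limit of admissible tight frames.*

*Proof.* Let $P$ be the orthogonal projection onto $V$. Then

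$$\#\{s:u_s\in V\}\le\sum_s\|Pu_s\|^2=\nu\dim V,$$

with equality exactly when every $u_s$ lies in $V\cup V^\perp$. If $g=1$ and $0<\dim V<d$, the right side is not an integer, so the inequality is strict.

In general, join two vectors when they are not orthogonal. If this graph is connected, the frame is admissible. Otherwise each component spans a subspace attaining equality, and so contains at least $\nu>1$ vectors.

Take $u,v$ from different components. Replace them by $u\cos t+v\sin t$ and $v\cos t-u\sin t$, with $t>0$ small. This preserves (3). Both new vectors are adjacent to all former neighbors of $u$ and of $v$, so the two components merge. Repeat until the graph is connected. ∎

Define $\mathsf AU=(u_s^\top Uu_s)_s$ and $\mathsf By=\frac1\nu\sum_sy_su_su_s^\top$. Neither map increases $\operatorname{osc}$, and $\Phi=\mathsf{BA}$. The matrix $K=\mathsf{AB}$ is stochastic and positive semidefinite, with entries $(u_s^\top u_t)^2/\nu$. It has the same nonzero eigenvalues as $\Phi$, so its second largest eigenvalue is $1-\mu_1$.

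**Lemma A.2 (Naimark complement).** *Every tight frame in $\mathbb R^d$ has a complementary tight frame in $\mathbb R^{N-d}$, whose matrix $K'$ satisfies*

$$d(I-K)=(N-d)(I-K').\tag{11}$$

*Proof.* The matrix $\Pi=(u_s^\top u_t/\nu)$ is a rank-$d$ orthogonal projection with diagonal $d/N$. Hence $\frac N{N-d}(I-\Pi)$ is the Gram matrix of a tight frame in $\mathbb R^{N-d}$. Both sides of (11) have off-diagonal entries $-N\Pi_{st}^2$ and zero row sums. ∎

**Lemma A.3.** *If $d_{\rm H}(\Sigma,\Sigma^\star)\le R$ and $U$ is symmetric and traceless, the second derivative of $G(\Sigma^{1/2}e^{tU}\Sigma^{1/2})$ at zero is at least $e^{-R}\mu_1\|U\|_F^2$.*

*Proof.* Take $\Sigma^\star=I$, $A=\Sigma^{-1/2}$ and $X=A^{-1}UA$. The derivative equals

$$\frac1\nu\sum_s\min_{c\in\mathbb R}\frac{\|A(X-cI)u_s\|^2}{\|Au_s\|^2}\ge\frac{e^{-R}}\nu\sum_s\min_c\|(X-cI)u_s\|^2=e^{-R}\big(\mathcal V(X_{\rm sym})+\|X_{\rm skew}\|_F^2\big).$$

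Since $\operatorname{tr}X=0$ and $\mu_1\le1$, this is at least $e^{-R}\mu_1\|X\|_F^2$. Schur's inequality gives $\|X\|_F\ge\|U\|_F$, because $X$ has the same eigenvalues as $U$. ∎

## B LOWER BOUNDS ON THE CURVATURE

Let $U$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put $\sigma_j(U)=\lambda_1+\dots+\lambda_j$ and $\Delta_j(U)=\lambda_j-\lambda_{j+1}$. Let $P_j$ project onto the first $j$ eigenvectors, so that $U=\lambda_dI+\sum_{j<d}\Delta_jP_j$.

**Lemma B.1 (Cut inequality).** *For every tight frame and $1\le j<d$,*

$$\langle P_j,\Phi U\rangle\le\sigma_j(\Phi U)\le\sigma_j(U)-w_j\Delta_j(U).\tag{12}$$

*Proof.* Let $Q$ be any orthogonal projection of rank $j$. The vector $\mathsf AQ$ lies in $[0,1]^N$ and has sum $j\nu$. A vertex of this polytope has at most one fractional coordinate. By convexity,

$$\|\mathsf AQ\|^2\le\lfloor j\nu\rfloor+\{j\nu\}^2=j\nu-\phi(j\nu).$$

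The same bound holds for $P_j$, so Cauchy–Schwarz gives

$$\langle Q,\Phi P_j\rangle=\tfrac1\nu\langle\mathsf AQ,\mathsf AP_j\rangle\le j-w_j.$$

For $i\ne j$ we have $\langle Q,\Phi P_i\rangle\le\min\{i,j\}$, because $0\preceq\Phi P_i\preceq I$ and $\operatorname{tr}\Phi P_i=i$. Therefore

$$\langle Q,\Phi U\rangle\le j\lambda_d+\sum_i\Delta_i\min\{i,j\}-w_j\Delta_j=\sigma_j(U)-w_j\Delta_j.$$

By Ky Fan's principle, $\sigma_j(\Phi U)$ is the maximum of the left side over $Q$. ∎

**Lower bound in Theorem 4.2.** The matrix $U-\Phi U$ is traceless. For traceless $U$, (12) thus gives

$$\mathcal V(U)=\sum_j\Delta_j\langle P_j,U-\Phi U\rangle\ge\sum_jw_j\Delta_j^2\ge\gamma\|U\|_F^2.\qquad∎$$

**Lemma B.2 (Two arithmetic sums).** *Let $g=1$ and $N>2d$, and put $S_p=\sum_{j=1}^{d-1}\phi(j/d)^p/\phi(j\nu)$. Then*

$$S_1\le1.7\,d\,h(b),\qquad S_2\ge d\,h(b)/16.$$

*Proof.* Here $r=d$ and $b\le d/2$. The function $\phi$ is even and $1$-periodic. Substituting $j\equiv ib\pmod d$ gives

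$$S_p=\sum_{i=1}^{d-1}\frac{\phi(ib/d)^p}{\phi(i/d)}.$$

For $S_1$, use $1/\phi(i/d)=d/i+d/(d-i)$, the symmetry $i\mapsto d-i$, and $\phi(x)\le\min\{x,1/4\}$ for $x\ge0$:

$$S_1=2d\sum_{i=1}^{d-1}\frac{\phi(ib/d)}i\le2d\int_0^d\min\Big\{\frac bd,\frac1{4y}\Big\}\,\mathrm dy=\frac d2(1+\log4b).$$

The first claim follows from $h(b)\ge\max\{1,\log b\}$.

For $S_2$, use $|\sin\pi x|/4\le\phi(x)\le|\sin\pi x|/\pi$ and the identity $\sin^2(b\theta)/\sin\theta=\sum_{n=1}^b\sin((2n-1)\theta)$. They give

$$S_2\ge\frac\pi{16}\sum_{n=1}^b\sum_{i=1}^{d-1}\sin\frac{(2n-1)\pi i}d=\frac\pi{16}\sum_{n=1}^b\cot\frac{(2n-1)\pi}{2d}.$$

On $(0,\pi/2]$ we have $\cot y\ge1/y-2/\pi$. Also $\sum_{n\le b}2/(2n-1)\ge1+h(b)$ and $2b\le d$. The last sum is therefore at least $d\,h(b)/\pi$. ∎

**Lemma B.3 (Mixing).** *If $g=1$, every tight frame satisfies*

$$\sum_{k\ge0}\operatorname{osc}(\Phi^kU)\le2L\operatorname{osc}(U).$$

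*Proof.* Coprimality excludes $N=2d$. First let $N>2d$. Sum (12) along the orbit of $U$ and use $\sigma_j(\Phi^kU)\ge\frac jd\operatorname{tr}U$:

$$w_j\sum_{k\ge0}\Delta_j(\Phi^kU)\le\sigma_j(U)-\frac jd\operatorname{tr}U\le\frac{j(d-j)}d\operatorname{osc}(U).$$

Dividing by $w_j$ and summing over $j$ proves the claim with the constant $NS_1\le1.7L$.

Now let $N<2d$, so that $r=N-d$, and put $p=r/d<1$. For the complementary frame, $(K')^n=\mathsf A'(\Phi')^{n-1}\mathsf B'$. The first case therefore gives

$$\sum_{n\ge0}\operatorname{osc}((K')^ny)\le(1+c)\operatorname{osc}(y),$$

with $c=1.7Nr\,h(b)$ if $r\ge2$. If $r=1$, this holds with $c=0$.

By (11), $K^k=\sum_n\binom knp^n(1-p)^{k-n}(K')^n$. For each $n$, these coefficients sum over $k$ to $1/p$. Since $\Phi^{k+1}=\mathsf BK^k\mathsf A$, the claim holds with the constant $1+(1+c)d/r$.

For $r=1$ this constant is $1+d\le2L$. For $r\ge2$ we have $N\ge5$, and it is at most $d+1.7L\le2L$. ∎

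**Lower bound in Theorem 4.1.** Apply Lemma B.3 to a traceless eigenmatrix for $\mu_1$. This gives $\sum_k(1-\mu_1)^k\le2L$, so $\mu_1\ge1/(2L)$. ∎

**Lower bound in Theorem 4.3.** Put $d_0=d/g$ and $t=1/(4Nd_0h(d_0))$. Let

$$\Psi=t\big((1+t)\mathrm{Id}-\Phi\big)^{-1},\qquad X_s=\Psi(u_su_s^\top).$$

The map $\Psi$ is a convex combination of powers of $\Phi$. Hence $X_s\succeq0$ and $\operatorname{tr}X_s=1$, so $\lambda_{d_0}(X_s)\le1/d_0$. Moreover $X_s-\Phi X_s=t(u_su_s^\top-X_s)$, so (12) gives $w_j\Delta_j(X_s)\le t$.

As $j$ runs through $1,\dots,d_0-1$, the numbers $\{j\nu\}$ run through $1/d_0,\dots,(d_0-1)/d_0$. Therefore

$$\lambda_1(X_s)\le\frac1{d_0}+t\sum_{j<d_0}\frac1{w_j}\le\frac1{d_0}+2t\nu d_0h(d_0)=\frac{g+1/2}d.$$

Computing the trace of the operator $\Psi\Phi$ in two ways gives

$$1+\sum_j\frac{t(1-\mu_j)}{t+\mu_j}=\frac1\nu\sum_su_s^\top X_su_s\le g+\frac12.$$

The $d(d+1)/2-1\ge g$ terms in the sum on the left are nonnegative and nonincreasing. Thus

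$$\frac{gt(1-\mu_g)}{t+\mu_g}\le g-\frac12,\qquad\text{that is,}\qquad\frac t2\le\Big(g+gt-\frac12\Big)\mu_g.$$

Since $gt\le1/2$, we obtain $\mu_g\ge t/(2g)=1/(8Nd\,h(d_0))$. ∎

## C SLOW DATASETS

Write $f_j=\{j\nu\}$. In the first two constructions $g=1$, so Lemma A.1 guarantees admissibility.

**Upper bound in Theorem 4.1.** First let $N>2d$. The spectral tetris frame consists of:

- the pairs $\sqrt{f_j/2}\,e_j\pm\sqrt{1-f_j/2}\,e_{j+1}$ for $1\le j<d$;
- $\lfloor\nu\rfloor$ copies of $e_1$;
- $\lfloor j\nu\rfloor-\lfloor(j-1)\nu\rfloor-2\ge0$ copies of $e_j$ for $2\le j\le d$.

These vectors satisfy (3), and taking traces shows that there are $N$ of them. For $U=\operatorname{diag}(y)$, (5) gives

$$\mathcal V(U)=\frac1\nu\sum_jc_j(y_j-y_{j+1})^2,\qquad c_j=f_j(1-f_j/2)\le f_j.$$

Choose $U$ traceless with $y_j-y_{j+1}=\Delta_j=\phi(j/d)/c_j$, and put $Z=\sum_j\phi(j/d)^2/c_j$. Since $f_{d-j}=1-f_j$, Lemma B.2 gives

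$$\mathcal V(U)=\frac Z\nu,\qquad Z\ge\sum_j\frac{\phi(j/d)^2}{f_j}=\frac{S_2}2\ge\frac{d\,h(b)}{32}.\tag{13}$$

On the other hand, $\min\{i,j\}-ij/d\ge d\,\phi(i/d)\phi(j/d)$, so

$$\|U\|_F^2=\sum_{i,j}\Delta_i\Delta_j\Big(\min\{i,j\}-\frac{ij}d\Big)\ge dZ^2.$$

Hence $\mu_1\le1/(NZ)\le32/L$.

If $d+2\le N<2d$, take the complement of this construction in $\mathbb R^r$. By (11), it has $\mu_1\le\frac rd\cdot\frac{32}{Nr\,h(b)}=32/L$.

If $N=d+1$, every complement has $K'=\mathbf 1\mathbf 1^\top/N$, and (11) gives $\mu_1=1/d$. ∎

**Upper bound in Theorem 4.2.** Put $n=\lfloor(\nu-1)/2\rfloor\ge1$. Start with the vectors $\sqrt{f_j}\,e_j+\sqrt{1-f_j}\,e_{j+1}$ for $1\le j<d$. Add $\lfloor\nu\rfloor$ copies of $e_1$ and $\lfloor j\nu\rfloor-\lfloor(j-1)\nu\rfloor-1$ copies of each other $e_j$. Every coordinate vector then occurs at least $2n$ times. The sum of the outer products is tridiagonal, with diagonal $\nu$ and off-diagonal entries $\sqrt{\phi(j\nu)}$.

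For each $j<d$, replace $n$ copies of $e_j$ and $n$ copies of $e_{j+1}$ by $n$ copies each of

$$e_j\cos\theta_j-e_{j+1}\sin\theta_j\quad\text{and}\quad e_{j+1}\cos\theta_j-e_j\sin\theta_j,\qquad n\sin2\theta_j=\sqrt{\phi(j\nu)}.$$

This keeps the diagonal and cancels the off-diagonal entries, so the result is a tight frame. Since $2n\sin^2\theta_j\cos^2\theta_j=\phi(j\nu)/(2n)$, we get

$$\mathcal V(\operatorname{diag}y)=\Big(1+\frac1{2n}\Big)\sum_jw_j(y_j-y_{j+1})^2.$$

Take $y$ to be the minimizer in (8). ∎

**Degeneration in Theorem 4.3.** Split $\mathbb R^d$ into $g$ orthogonal subspaces of dimension $d/g$. In each, place a tight frame of $N/g$ vectors, which exists by the Schur–Horn theorem. The union is a tight frame, which we call the *split frame*. Its map $\Phi$ fixes all $g$ block projections, so $\mu_{g-1}=0$. Now use Lemma A.1 and continuity of eigenvalues. ∎

## D GLOBAL CONVERGENCE

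**Proof of Theorem 4.4.** Take $\Sigma^\star=I$ and put $t_s=u_s^\top\Sigma^{-1}u_s$. Since $1/t_s\le u_s^\top\Sigma u_s$, we have $\mathcal T(\Sigma)\preceq\Phi(\Sigma)$. Taking a Schur complement in

$$\frac1\nu\sum_s\begin{pmatrix}1/t_s&1\\1&t_s\end{pmatrix}\otimes u_su_s^\top\succeq0$$

gives $\mathcal T(\Sigma)^{-1}\preceq\Phi(\Sigma^{-1})$. Because $\Phi$ preserves order, induction yields

$$\mathcal T^\ell(\Sigma)\preceq\Phi^\ell(\Sigma),\qquad\mathcal T^\ell(\Sigma)^{-1}\preceq\Phi^\ell(\Sigma^{-1}).$$

Scale $\Sigma$ to have extreme eigenvalues $1$ and $\kappa=e^R$. As in Kantorovich's inequality, $\kappa\Sigma^{-1}\preceq(1+\kappa)I-\Sigma$.

Let $y\le z$ be the extreme eigenvalues of $\Phi^\ell(\Sigma)$. The terms of the series in Lemma B.3 are nonincreasing and $\ell+1\ge4L$, so $z-y\le(\kappa-1)/2$. With $R'=d_{\rm H}(\mathcal T^\ell(\Sigma),I)$, we obtain

$$e^{R'}\le\frac{z(1+\kappa-y)}\kappa\le\frac{(1+\kappa+z-y)^2}{4\kappa}\le\frac{(3\kappa+1)^2}{16\kappa}.\tag{14}$$

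Thus $e^{R'}-1\le(9\kappa-1)(\kappa-1)/(16\kappa)$, which proves (9).

Taking logarithms in (14) gives $R-R'\ge\frac12(1-e^{-R})$. Nonexpansiveness gives $R-R'\le\ell\,d_{\rm H}(\Sigma,\mathcal F(\Sigma))$. Together these prove (10).

For sharpness, let $U$ be a traceless eigenmatrix for $\mu_1$. As $t\downarrow0$,

$$\frac{E(\mathcal F^n(e^{tU}))}{E(e^{tU})}\to(1-\mu_1)^n\ge1-n\mu_1.$$

So (9) with $n$ in place of $\ell$ requires $n\,\mu(N,d)\ge7/16$. Theorems 4.1 and 4.3 now give the last two claims. ∎

**Proof of Corollary 4.5.** A subspace $V$ with $0<\dim V<d$ contains at most $(1+\epsilon)\nu\dim V<\nu\dim V+1/d$ of the $v_s$. Since $\nu\dim V$ is a noninteger multiple of $1/d$, the $v_s$ are admissible.

Let $e^U$ be their Tyler estimator and put $R=\operatorname{osc}(U)$. We have $d_{\rm H}(I,\mathcal T(I))\le2.5\epsilon$. By (10), $1-e^{-R}\le20L\epsilon\le1/2$, and so $R\le40L\epsilon$.

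Let $v_s(t)$ be the unit vector along $e^{-tU/2}v_s$. Then $u_s=v_s(1)$ is a tight frame. The function $\psi(t)=G(e^{tU})$ satisfies $\psi''=\frac4\nu\sum_s\|\dot v_s\|^2$ and $\psi'(1)=0$. Hence

$$\frac1\nu\sum_s\|u_s-v_s\|^2\le\frac14\int_0^1\psi''(t)\,\mathrm dt=\frac14\langle U,\mathcal T(I)-I\rangle\le\frac{Rd\epsilon}8\le5Ld\epsilon^2.$$

The second inequality uses that $\mathcal T(I)-I$ is traceless, so $U$ may be shifted to have operator norm $R/2$.

For sharpness, take the frame $(u_s)$ and the matrix $U$ from (13). On this frame $\Phi$ preserves diagonal matrices. The entries of $U-\Phi U$ are $[\phi(j/d)-\phi((j-1)/d)]/\nu$, so $\|U-\Phi U\|_2\le1/N$.

Let $v_s$ be the unit vector along $e^{tU}u_s$, with $t\downarrow0$. Then

$$\frac1\nu\sum_sv_sv_s^\top=I+2t(U-\Phi U)+O(t^2),$$

so we may take $\epsilon=2t/N+O(t^2)$.

The function $F(v)=\frac1\nu\sum_sv_s^\top Uv_s$ vanishes on tight frames and equals $2t\mathcal V(U)+O(t^2)$ at our $v$. On the product of spheres with squared norm $\frac1\nu\sum_s\|\cdot\|^2$, its gradient at $u$ has norm $2\sqrt{\mathcal V(U)}$. A nearest tight frame to $v$ lies within $O(t)$ of $u$. By (13), its squared distance from $v$ is therefore at least

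$$(1-o(1))\,t^2\mathcal V(U)\ge(1-o(1))\,\frac{Ld\epsilon^2}{128}.\qquad∎$$

## E FIXED CONSENSUS BUDGETS

**Proof of Theorem 4.6.** We first rederive the one-step estimate of Anonymous (2027, Theorem 4.1). Put $a=\log\frac{1+\delta}{1-\delta}\le2.5\delta$ and $S^k=\sum_jH_j(\Sigma_j^k)$, which is positive definite because the data span $\mathbb R^d$. Then

$$(1-\delta)S^k\preceq Y_i^k\preceq(1+\delta)S^k.$$

So all iterates are well defined, $d_{\rm H}(\Sigma_i^{k+1},S^k)\le a$, and any two nodes are always within $2a$ of each other.

Since the determinants are one, $e^{-2a}\Sigma_i^k\preceq\Sigma_j^k\preceq e^{2a}\Sigma_i^k$. Each $H_j$ is order preserving and homogeneous, so $d_{\rm H}(S^k,\mathcal T(\Sigma_i^k))\le4a$. It follows that $d_{\rm H}(\Sigma_i^{k+1},\mathcal F(\Sigma_i^k))\le5a$.

By nonexpansiveness, any run of at most $\ell$ steps deviates from the centralized run by at most $x=5\ell a\le50L\delta\le1/4$. With (9),

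$$E(\Sigma_i^{k+\ell})\le e^x\big(1+\tfrac9{16}E(\Sigma_i^k)\big)-1\le\tfrac34E(\Sigma_i^k)+\tfrac65x.$$

Thus $E(\Sigma_i^{n\ell})\le(3/4)^nE(\Sigma^0)+5x$. We have $d_{\rm H}(\cdot,\Sigma^\star)\le E$, and the remaining steps add at most $x$ to the distance. Finally, $6x\le300L\delta$. ∎

**Proof of Theorem 4.7.** For $q\ge2$, the entries $p_{ij}$ of $W^q$ are positive. Diagonalizing $W$ gives

$$p_{11}=\tfrac13+\tfrac12(\tfrac34)^q+\tfrac16(\tfrac14)^q\ >\ p_{22}=\tfrac13+\tfrac23(\tfrac14)^q\ >\ p_{12}=\tfrac13-\tfrac13(\tfrac14)^q.$$

Take the split frame of Appendix C. Give one block to node 1, the other blocks to node 2, and nothing to node 3. We show that every orbit of (6) is then unbounded, even if the nodes start from different matrices.

For $k\ge1$ the iterates have the form $\Sigma_i^k=\alpha_i^kA_k\oplus\beta_i^kB_k$. Here $A_k$ and $B_k$ follow the unnormalized Tyler maps of the two groups of vectors. These maps preserve order and fix multiples of the identity, so the eigenvalues of $A_k$ and $B_k$ stay bounded above and away from zero.

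Put $z_i^k=\log(\alpha_i^k/\beta_i^k)$ and $\zeta^k=\log(\alpha_1^k/\beta_2^k)$. Equality of the determinants at nodes 1 and 2 gives the first identity below, and (6) gives the second:

$$\zeta^k=(1-1/g)z_1^k+z_2^k/g,\qquad z_i^{k+1}=\zeta^k+\log(p_{i1}/p_{i2}).$$

Therefore

$$\zeta^{k+1}-\zeta^k=\Big(1-\frac1g\Big)\log\frac{p_{11}}{p_{12}}-\frac1g\log\frac{p_{22}}{p_{12}}.$$

This is a positive constant, so every $z_i^k$ tends to infinity.

By Lemma A.1, choose admissible tight frames converging to the split frame, and keep the same partition. Each has $\Sigma^\star=I$. If the theorem failed, each would have an orbit whose tail stays in the compact set

$$\{(\Sigma_1,\Sigma_2,\Sigma_3):\ \det\Sigma_i=1,\ d_{\rm H}(\Sigma_i,I)\le M\text{ for all }i\}.$$

Pass to a subsequence along which the starting points of these tails converge. The map (6) is jointly continuous in the data and the state. The limit point therefore has a bounded orbit for the split frame, which is a contradiction. ∎
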